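# The Probable Error of a Stratified Monte-Carlo Quadrature

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $f$ be real and square-integrable on $A=[0,1)^k$, and let $I=\int_A f$. A *grid* $\mathbf n=(n_1,\dots,n_k)$ divides the $j$th edge of $A$ into $n_j$ equal parts, and so divides $A$ into $N=n_1\cdots n_k$ half-open cells $A_i$. Haber [1] chooses one point $x_i$ uniformly in each cell, independently, and estimates $I$ by

$$J''=\frac1N\sum_i f(x_i).$$

Its variance is $\sigma^2=N^{-2}\sum\sigma_i^2$, where $\sigma_i^2$ is the variance of $f(x_i)$. Haber computes probable errors with the factor $.6745$, which presumes a normal law. He counts it against the method that the calculation yields no estimate of $\sigma$. His remedy is to draw a second point $x_i'$ in every cell and form

$$V_2=\frac1{2N^2}\sum_i\bigl(f(x_i)-f(x_i'))^2. \tag{1}$$

For smooth $f$ and a given number of evaluations, this multiplies the variance by about $2^{2/k}$. We ask whether the second point is needed when nothing is known about the smoothness of $f$.

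With one point in each stratum, the classical device of collapsing neighboring strata overestimates the variance [2], [4]. Barabesi and Marcheselli [3] obtain a consistent estimate for differentiable integrands (see the account in [4]). Asymptotic normality has been studied under hypotheses of smoothness or piecewise smoothness [4], [5]. If the method is altered by placing the strata at random, there is an unbiased estimate of the variance of the altered method [6], [7].

In this paper we leave the method unaltered and give an explicit estimate $V_1$ which uses only the points $x_i$ and the values $f(x_i)$. We exclude throughout the step functions for which $\sigma=0$ on some grid. For every other $f$ in $L^2$, if $V_2$ is consistent outside a set of grids of density zero, then so is $V_1$. When $k\ge2$ this hypothesis holds for every $f$ in $L^{2k/(k-2)}$ (every bounded $f$, if $k=2$), and the error is then asymptotically normal outside such a set. No estimate can do without the exceptional grids or work with a smaller exponent. For cubic grids taken by themselves, our result on $V_1$ needs the further assumption that the variance does not concentrate along a hyperplane.

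**2. The Procedure.** The fractions $a/n$, $0<a<n$, are the *walls* of $n$. A wall $w$ *separates* $u<v$ if $u<w\le v$. It is *simple* if its denominator in lowest terms is at most $n^{1/2}$. Define the symmetric function

$$\varphi_n(u,v)=\begin{cases}1&\text{if no wall separates }u,v,\\[2pt] 1-\dfrac1{n|u-v|}&\text{if }n^{-4/3}\le|u-v|<n^{-1}\text{ and a nonsimple wall separates them},\\[4pt] 0&\text{otherwise.}\end{cases}$$

Put $\Phi(x,y)=\prod_j\varphi_{n_j}(x^j,y^j)$. Our estimate of $\sigma^2$ is

$$V_1=-\frac1{N^2}\sum_{i<l}\Phi(x_i,x_l)\bigl(f(x_i)-f(x_l)\bigr)^2, \tag{2}$$

and that of $\sigma$ is $s=|V_1|^{1/2}$. Only cells which touch contribute, so there are fewer than $3^kN/2$ nonzero terms.

To explain the weights, let $\psi(u)=\{u\}-\frac12$, where $\{u\}$ is the fractional part. Apart from the omission of very close pairs and of simple walls, $\varphi_n$ equals

$$\varphi_n^*(u,v)=\frac{\psi(nv)-\psi(nu)}{n(v-u)}\quad(0<|u-v|<1/n),\qquad \varphi_n^*=0\quad\text{otherwise}. \tag{3}$$

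Thus each factor of $\Phi$ oscillates about zero as the pair is moved, or as $n_j$ changes. The bias of $V_1$ will turn out to be the integral of $-\Phi$ against a measure which does not depend on the grid.

*Definition.* A set of grids has *density zero* if it has $o(Y^k)$ members in $[1,Y]^k$. A limit relation holds *for almost all grids* if it holds as $N\to\infty$ outside such a set. "Almost all cubic grids" is defined likewise, by the density of $n$ in $\mathbf n=(n,\dots,n)$. An estimate $V$ is *consistent* if $V/\sigma^2\to1$ in probability.

By the usual diagonal argument, a quantity tends to zero for almost all grids if, for each $\epsilon>0$, its modulus exceeds $\epsilon$ only on a set of density zero. Countably many such relations hold outside a common set of density zero.

**3. Error Analysis.** For $a\ge0$ define a measure on $A\times A$ by

$$d\mu_a=\tfrac12\bigl(|f(x)-f(y)|-a\bigr)_+^2\,dx\,dy,$$

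and write $\mu=\mu_0$. Let $\Delta$ be the set of pairs lying in a common cell. Then $\sigma^2=\mu(\Delta)$, and for bounded symmetric $F$,

$$E\,\frac1{N^2}\sum_{i<l}F(x_i,x_l)\bigl(f(x_i)-f(x_l)\bigr)^2=\int_{\Delta^c}F\,d\mu. \tag{4}$$

Since $\Phi=1$ on $\Delta$, we have $EV_1=\sigma^2-\int\Phi\,d\mu$.

Our first lemma is a form of the classical criterion for relative stability [8].

**LEMMA 1.** *Along any sequence of grids, $V_2$ is consistent if and only if*

$$\mu_{\epsilon N\sigma}(\Delta)=o(\sigma^2)\quad\text{for every }\epsilon>0. \tag{5}$$

*In that case $(J''-I)/\sigma$ is asymptotically standard normal.*

*Proof.* Write $V_2/\sigma^2=\sum Z_i$ as in (1). The $Z_i$ are independent and nonnegative, and $\sum EZ_i=1$. For $z\ge0$,

$$\tfrac14z^2\,1_{z>2a}\le(z-a)_+^2\le z^2\,1_{z>a},$$

so (5) says that $\sum E(Z_i;Z_i>\epsilon)\to0$ for every $\epsilon$. This gives consistency by truncation and Chebyshev's inequality.

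Conversely, consistency gives $E|\sum Z_i-1|=2E(1-\sum Z_i)_+\to0$. By conditioning, $\max_iE|Z_i-EZ_i|\to0$. Among three real numbers the largest squared difference is at least four times the smallest, so the three squared differences cannot all lie in an interval $(z/2,3z/2)$. Applied to three independent copies of $f(x_i)$, this shows that $EZ_i\le6E|Z_i-EZ_i|$.

Hence the numbers $b_i=E(1-e^{-Z_i})$ tend to zero uniformly. Since $\prod(1-b_i)\to e^{-1}$, we get $\sum b_i\to1$, that is, $\sum E(Z_i-1+e^{-Z_i})\to0$. This implies (5), because $z-1+e^{-z}\ge c_\epsilon z$ for $z>\epsilon$.

Finally, Jensen's inequality gives $\sum E(|f(x_i)-Ef(x_i)|-a)_+^2\le2N^2\mu_a(\Delta)$. So (5) implies Lindeberg's condition. ∎

We now sort the grids by their small prime factors. Let $L$ be a large integer and $Q=2^L$. If $q$ has no prime factor above $Q$, put

$$\mathcal C_q=\{n=qr:\ Y/L\le n\le Y,\ r\text{ has no prime factor}\le Q\}.$$

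As the integer $Y$ increases, $|\mathcal C_q|\sim(1-1/L)\beta Y/q$, where $\beta=\prod_{p\le Q}(1-1/p)$. By Mertens' theorem $\beta\ge c/L$.

A *class* is a product $\mathcal C_{q_1}\times\dots\times\mathcal C_{q_k}$. When cubic grids are in question, a class is instead the diagonal of $\mathcal C_q^k$. Everything preceding Theorem 1 applies to both kinds. We write $\mathbf q=(q_1,\dots,q_k)$, and $\operatorname{Av}$ for the average over a class.

Since $\sum_q\beta/q=1$, finitely many classes cover all but a proportion $(k+1)/L$ of the grids up to $Y$, for large $Y$. Therefore *a set of grids has density zero if its proportion in every class has upper limit at most $\eta(L)$, where $\eta(L)\to0$ as $L\to\infty$.*

Below, $C$ denotes constants depending only on $k$, while $K$ may depend also on $L$, $\mathbf q$ and $f$. In statements about a class, $Y$ is sufficiently large, and $o(\cdot)$ refers to $Y\to\infty$ with $L$ and $\mathbf q$ fixed.

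**LEMMA 2.** *Suppose that no wall of $q$ separates $u<v$, and that $h=v-u\le L/Y$. The proportion of $n\in\mathcal C_q$ for which $u,v$ are separated*

(a) *by a wall is at most $CL(Yh+1/Q)$;*

(b) *by a simple wall is at most $CL^2/Q$;*

(c) *by a nonsimple wall is at most $CLYh$, provided $h\ge Y^{-4/3}$.*

*Proof.* Let $w\in(u,v]$ be a wall of $n=qr\in\mathcal C_q$, and let $d$ be the reduced denominator of $qw$. Then $d>1$ and $d\mid r$, so $Q<d\le Y/q$. A given $d$ divides $r$ for a proportion at most $CL/d$ of $\mathcal C_q$.

List these denominators, one for each possible $w$, as $d_1\le d_2\le\cdots$. The first $i$ fractions $qw$ are at least $d_i^{-2}$ apart and lie in an interval of length $qh$. Hence $i-1\le qh\,d_i^2\le hY^2/q$, and

$$\sum_{i\ge2}\frac1{d_i}\le\sum_{1\le i\le hY^2/q}\Bigl(\frac{qh}i\Bigr)^{1/2}\le2Yh.$$

Together with $d_1>Q$ this proves (a). The first fraction counts in (c) only if $qd_1>(Y/L)^{1/2}$, and then $1/d_1\le Y^{-1/3}\le Yh$. For (b), at most $L+1$ fractions with denominators up to $Y^{1/2}$ lie in $(u,v]$, and each is a wall for a proportion at most $CL/Q$. ∎

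Let $D_t$ be the set of pairs which lie in a common cell of the grid $\mathbf q$ and satisfy $|x-y|_\infty<t$. Put

$$D=D_{L/Y},\qquad S^2=\mu(D),\qquad T=Y^kS.$$

These are the same for all grids of the class. We have $\Delta\subset D$. Also $\Phi$ vanishes outside $D$, because the walls of $q_j$ are simple walls of $n_j$.

**LEMMA 3.** *Let $a\ge0$ and let $B\subset A$ be convex. For all but a proportion $C/L$ of the grids of a class,*

$$\mu_{L^3a}(D\cap B^2)\le2L^{3k+6}\mu_a(\Delta\cap B^2).$$

*Proof.* Divide the segment from $x$ to $y=x+mh$ into $m$ equal steps. Then

$$\bigl(|f(y)-f(x)|-ma\bigr)_+^2\le m\sum_{i=1}^m\bigl(|f(x+ih)-f(x+(i-1)h)|-a\bigr)_+^2.$$

Integrating, with $dy=m^k\,dh$, and using the convexity of $B$ and of the cells, we obtain

$$\mu_{ma}(D_{mt}\cap B^2)\le m^{k+2}\mu_a(D_t\cap B^2). \tag{6}$$

Take $m=L^3$ and $t=1/(L^2Y)$. By Lemma 2(a), each pair in $D_t$ lies outside $\Delta$ for a proportion at most $C/L$ of the class. By Markov's inequality, $\Delta$ contains at least half the $\mu_a$-measure of $D_t\cap B^2$ for all but a proportion $C/L$. ∎

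In particular $\sigma\le S$ for every grid of the class, and for all but a proportion $C/L$,

$$S^2\le2L^{3k+6}\sigma^2. \tag{7}$$

It follows that *$V_2$ is consistent for almost all grids if and only if, for all large $L$ and all $\mathbf q$,*

$$\mu_{\epsilon T}(D)=o(S^2)\quad\text{for every }\epsilon>0. \tag{8}$$

Indeed, if (8) holds, then (5) holds along the grids satisfying (7), since for them $N\sigma\ge T/K$. Conversely, suppose (5) holds outside a set of density zero. A class is a positive proportion of the grids up to $Y$, so it contains a grid outside that set for which Lemma 3 holds with $B=A$ and $a=\epsilon T/L^3$. Since $T\ge N\sigma$, this gives (8).

**LEMMA 4.** *If $F\ge0$ is symmetric and vanishes outside $D$, then*

$$\int F\,d\mu\le4Y^kS^2\sup_x\int F(x,y)\,dy.$$

*Proof.* Let $g(x)$ be the integral of $(f(x)-f(z))^2$ over those $z$ with $(x,z)\in D$, so that $\int g=2S^2$. For $(x,y)\in D$, the points $z$ with both $(x,z)$ and $(y,z)$ in $D$ form a box whose sides are at least $L/Y$. Average the inequality

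$$\tfrac12(f(x)-f(y))^2\le(f(x)-f(z))^2+(f(y)-f(z))^2$$

over that box. This gives

$$\tfrac12\bigl(f(x)-f(y)\bigr)^2\le Y^k\bigl(g(x)+g(y)\bigr). \tag{9}$$

Now multiply by $F$ and integrate. ∎

**LEMMA 5.** *Given an integer $\kappa\ge1$ and $\eta>0$, there is an $M=M(\kappa,\eta)$ with the following property. If $Y$ is large and $|c_n|\le1$, the points $z\in[0,1)^\kappa$ at which*

$$\max_{Z\le Y}\Bigl|\sum_{n\le Z}c_n\prod_{j=1}^\kappa\psi(nz^j)\Bigr|>\eta Y$$

*lie within distance $1/Y$ of a union of $M$ hyperplanes (points, if $\kappa=1$).*

*Proof.* Put $\delta=\eta/(\kappa+3)$. Let $P$ be a Fejér mean of $\psi$ with $\int_0^1|\psi-P|<\delta$. Then $|P|\le\frac12$, and $P$ has no constant term. Choose a trigonometric polynomial $R\ge|\psi-P|$ whose constant term is at most $\delta$. We have

$$\Bigl|\prod_j\psi(nz^j)-\prod_jP(nz^j)\Bigr|\le\sum_jR(nz^j).$$

Rounding $Z$ down to a multiple of $\delta Y$ changes the sum by at most $2\delta Y$. Expand $P$ and $R$. At each point in question, one of a bounded number of sums

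$$\sum_{n\le Y}b_ne^{2\pi in\,m\cdot z}$$

must exceed $\delta'Y$ in modulus. Here $\delta'=\delta'(\kappa,\eta)>0$, the coefficients satisfy $|b_n|\le1$ and do not depend on $z$, and $m$ belongs to a fixed finite set of nonzero integer vectors.

The large sieve inequality [9] states that, if the $\theta_l$ are at least $1/Y$ apart modulo one, then

$$\sum_l\Bigl|\sum_{n\le Y}b_ne^{2\pi in\theta_l}\Bigr|^2\le2Y\sum_{n\le Y}|b_n|^2.$$

Take a maximal such set among the $\theta$ at which the sum exceeds $\delta'Y$. It has at most $2/\delta'^2$ members, and $m\cdot z$ is within $1/Y$ of one of them modulo one. ∎

We shall use the lemma in the following form, with $\kappa=1$ or $k$. Suppose $|c_n|\le1$ and $\tau>0$ is fixed. There are $M$ hyperplanes, not depending on $u$ or $v$, such that

$$\Bigl|\frac1{|\mathcal C_q|}\sum_{n\in\mathcal C_q}c_n\prod_{j=1}^\kappa\varphi_n^*(u^j,v^j)\Bigr|\le K\tau^{-\kappa}\eta \tag{10}$$

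whenever $\tau/Y\le|u^j-v^j|\le L/Y$ for all $j$ and $u$ is farther than $K/Y$ from the hyperplanes.

To see this, put $c_n=0$ outside $\mathcal C_q$ and multiply out (3). There result $2^\kappa$ products $\pm\prod\psi(nz^j)$, with $z^j\in\{u^j,v^j\}$. Each is multiplied by a nonnegative, nonincreasing function of $n$ which is at most $(L/\tau)^\kappa$ for $n\ge Y/L$. Partial summation gives (10).

**THEOREM 1.** *If $V_2$ is consistent for almost all grids, then so is $V_1$, and $(J''-I)/s$ is asymptotically standard normal for almost all grids.*

*Proof.* We have (8). Put $\tau=Q^{-1/(2k)}$, and let $D'$ consist of the pairs in $D$ with $|x^j-y^j|\ge\tau/Y$ for every $j$. Let $\Phi^*=\prod_j\varphi^*_{n_j}(x^j,y^j)$ on $D'$, and $\Phi^*=0$ elsewhere. Then $|\Phi^*|\le(L/\tau)^k$. Define $V^*$ by (2) with $\Phi^*$ in place of $\Phi$. From (4) and $\sigma^2=\int_\Delta\Phi\,d\mu$ we get

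$$E|V_1-\sigma^2|\le\int|\Phi-\Phi^*|\,d\mu+E|V^*-EV^*|+\Bigl|\int\Phi^*d\mu\Bigr|. \tag{11}$$

*The first term.* On $D'$ the two weights differ only when a simple wall separates some pair of coordinates, and then $\Phi=0$. By Lemma 2(b), the average contribution of $D'$ is at most

$$C(L/\tau)^kL^2Q^{-1}S^2=CL^{k+2}\tau^kS^2.$$

For a pair in $D$, put $h_j=|x^j-y^j|$. Lemma 2(c) gives

$$\operatorname{Av}|\varphi_{n_j}(x^j,y^j)|^k\le1+\Bigl(\frac L{Yh_j}\Bigr)^kCLYh_j\le L^C(Yh_j)^{1-k}.$$

By Hölder's inequality, $\operatorname{Av}|\Phi(x,y)|\le L^C\prod_j(Yh_j)^{1/k-1}$. For fixed $x$, the integral of this over those $y$ with $(x,y)\in D\setminus D'$ is at most $L^C\tau^{1/k}Y^{-k}$. Applying Lemma 4 and adding the two contributions, we find

$$\operatorname{Av}\int|\Phi-\Phi^*|\,d\mu\le L^C\tau^{1/k}S^2. \tag{12}$$

*The second term.* Split each summand of $V^*$ according as $|f(x_i)-f(x_l)|$ exceeds $2\epsilon T$ or not. The expected moduli of the large parts add up to at most $K\mu_{\epsilon T}(D)=o(S^2)$. Each small part is bounded by $K\epsilon^2S^2$ and is uncorrelated with all but $2\cdot3^k$ others. Their expected moduli add up to at most $KS^2$, so their sum has variance at most $K\epsilon^2S^4$. Since $\epsilon$ is arbitrary, the second term is $o(S^2)$, uniformly in the class.

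*The third term.* Put $\nu(B)=\mu(D\cap(B\times A))$. We have $\frac12z^2\le(z-a)_+^2+a^2$ for $z\geq0$. So, if $B$ is a cube of side $K/Y$,

$$\nu(B)\le2\mu_{\epsilon T}(D)+K\epsilon^2T^2Y^{-2k}.$$

Thus $\nu(B)=o(S^2)$, uniformly in the position of $B$.

Since the class is a product,

$$\operatorname{Av}\Bigl(\int\Phi^*d\mu\Bigr)^2=\int_{D'}\int_{D'}\prod_j\operatorname{Av}\bigl[\varphi^*_{n_j}(\xi^j,\zeta^j)\,\varphi^*_{n_j}(x^j,y^j)\bigr]\,d\mu(x,y)\,d\mu(\xi,\zeta).$$

Every factor is bounded by $K$. Fix $(\xi,\zeta)$ and apply (10) with $\kappa=1$ and $c_n=(\tau/L)\varphi_n^*(\xi^j,\zeta^j)$. The $j$th factor has modulus at most $K\eta$ unless $x^j$ is within $K/Y$ of one of $M$ points. So the product has modulus at most $K\eta$ unless $x$ lies in one of $M^k$ cubes of side $K/Y$. The double integral is therefore at most $K\eta S^4+o(S^4)$. Since $\eta$ is arbitrary, the third term has average $o(S^2)$.

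Now combine (11), (12) and (7) with Markov's inequality. The proportion of the class for which $E|V_1/\sigma^2-1|>\epsilon$ has upper limit at most

$$C/L+\epsilon^{-1}L^C\,2^{-L/(2k^2)}.$$

This tends to zero as $L\to\infty$, which proves consistency. The last assertion follows from Lemma 1. ∎

In two or more dimensions, a condition on the size of $f$ alone secures the hypothesis.

**THEOREM 2.** *Let $k\ge3$ and $f\in L^{2k/(k-2)}$, or let $k=2$ and $f$ be bounded. Then $V_2$ is consistent, and $(J''-I)/\sigma$ is asymptotically standard normal, both for almost all grids and for almost all cubic grids. In particular the conclusions of Theorem 1 hold.*

*Proof.* We verify (8). The number $\mu(D_1)$ is the variance for the grid $\mathbf q$, and so is positive. By (6), $\mu(D_t)\ge(t/2)^{k+2}\mu(D_1)$ for $t\le1$. Hence

$$T^2\ge Y^{k-2}/K. \tag{13}$$

Let $k\ge3$ and $p=2k/(k-2)$. Then $T\to\infty$ and $T^{-p}\le KY^{-k}$. If $|f(x)-f(y)|>\epsilon T$, the larger of $|f(x)|$ and $|f(y)|$ exceeds $\epsilon T/2$. Therefore

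$$\mu_{\epsilon T}(D)\le KY^{-k}\int_{|f|>\epsilon T/2}f^2=o(Y^{-k}T^{2-p})=o(Y^{-2k}T^2)=o(S^2).$$

Let $k=2$, and put $G(t)=t^{-4}\mu(D_t)$, so that $T^2=L^4G(L/Y)$. Taking $m=\lceil t_0/t\rceil$ in (6), we see that $\liminf_{t\to0}G(t)\ge G(t_0)$ for every $t_0>0$. So $G$ has a limit at zero. If the limit is infinite, then $\mu_{\epsilon T}=0$ for large $Y$, because $f$ is bounded.

If the limit is finite, (9) shows that $\int|f(x+h)-f(x)|^2dx\le K|h|^2$ for small $h$, where $x$ and $x+h$ are confined to one cell of $\mathbf q$. Thus $f$ belongs to the Sobolev space $H^1$ of each such cell. Given $\delta>0$, write $f=f_1+f_2$ there, with $f_1$ Lipschitz and $\|\nabla f_2\|_2\le\delta$. By (13), $|f_1(x)-f_1(y)|\le\epsilon T$ on $D$ for large $Y$. Hence

$$\mu_{\epsilon T}(D)\le\iint_D\bigl(f_2(x)-f_2(y)\bigr)^2dx\,dy\le K\delta^2Y^{-4}\le K\delta^2S^2.$$

This proves (8). ∎

When $k\ge2$ the cubic grids have density zero, so Theorem 1 says nothing about them.

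**THEOREM 3.** *Suppose that, for almost all cubic grids, $V_2$ is consistent and*

$$\sup_H\sum_{A_i\cap H\ne\emptyset}\sigma_i^2=o\Bigl(\sum_i\sigma_i^2\Bigr), \tag{14}$$

*where $H$ ranges over all hyperplanes. Then the conclusions of Theorem 1 hold for almost all cubic grids.*

*Proof.* Only the treatment of the third term of (11) used the product structure of the class.

We first show that a slab of width $K/Y$ has $\nu$-measure $o(S^2)$, uniformly. A pair in $D$ whose first point is in the slab lies in $B^2$, where $B$ is a slab of width $K/Y$ with a larger $K$. Choose a grid of the class which satisfies Lemma 3 for $B$ and $a=0$, and is not exceptional for (14). Every cell meeting $B$ meets one of $K$ parallel hyperplanes. So

$$\mu(D\cap B^2)\le K\mu(\Delta\cap B^2)=o(S^2).$$

Now apply (10) with $\kappa=k$, taking for $c_n$ the sign of $\int\Phi^*d\mu$. Outside $M$ such slabs we have $|\operatorname{Av}c_n\Phi^*|\le K\eta$. Hence $\operatorname{Av}|\int\Phi^*d\mu|\le K\eta S^2+o(S^2)$, and the proof ends as before. ∎

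For $k\ge2$, Theorem 3 covers every nonconstant $f$ satisfying a Hölder condition of order $\alpha>\frac12$. The left side of (14) is then $O(n^{k-1-2\alpha})$, while (7) and (13) give $\sum\sigma_i^2\ge n^{k-2}/K$ for all but a proportion $C/L$ of a class.

It also covers the indicator of the unit ball, used in Table I of [1]. There $\mu(D_t)\ge t^{k+1}/K$ for small $t$, so the lower bound becomes $n^{k-1}/K$. Only $o(n^{k-1})$ cells meet both the sphere and any one hyperplane.

For smooth integrands there are no exceptions among regular grids. As in [1], a sequence of grids is *regular* if the ratios $n_i/n_j$ are bounded.

**THEOREM 4.** *If $f$ is nonconstant and continuously differentiable on the closed cube, then $V_1$ is consistent along every regular sequence with $N\to\infty$.*

*Proof.* Put $n=N^{1/k}$. By Theorem 3 of [1], $\sigma^2$ is of exact order $N^{-1}n^{-2}$. If $x_i^j$ and $x_l^j$ lie in adjacent intervals, then $n_j|x_i^j-x_l^j|$ has density $h$ at $h\in(0,1)$. So $E|\Phi(x_i,x_l)|\le1$ and $E\Phi(x_i,x_l)^2=O(\log^kN)$. The variance of $V_1$ is thus $O(N^{-3}n^{-4}\log^kN)=o(\sigma^4)$.

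In $\int\Phi\,d\mu$ we may, with error $o(\sigma^2)$, replace $f(y)-f(x)$ for $x\in A_i$ by $\nabla f(w_i)\cdot(y-x)$, where $w_i$ is the center of $A_i$. We may also omit the cells which touch the boundary or a simple wall. These number $o(N)$, since each of the $o(n_j^{1/2})$ divisors of $n_j$ accounts for at most $n_j^{1/2}$ simple walls. For any other cell, $\int_{A_i}\Phi(x,x+h)\,dx=0$ unless $|h^j|<n_j^{-4/3}$ for all $j$. Those $h$ contribute $o(\sigma^2)$. ∎

**4. Examples.** Two constructions show that the exceptional set and the exponent are not peculiar to (2). By an *estimate* we mean any rule $W$ which, for each grid, is a Borel function of the points $x_i$ and the values $f(x_i)$. We use the facts that $\sigma$ is a seminorm in $f$ and that $\sigma\le N^{-1/2}\|f\|_2$.

**THEOREM 5.** *For every estimate $W$ and every regular sequence of grids with $N\to\infty$, there is a nonconstant $f$, satisfying a Hölder condition of every order less than one, for which $W$ is not consistent along the sequence.*

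*Proof.* Take nonzero smooth functions $b,b'\ge0$ with disjoint supports in the interior of $A$. Put $b_1=b+b'$ and $b_2=b-b'$. Then $|b_1|=|b_2|$, but their variances on $A$ satisfy $0<v_1<v_2$.

Pass to a subsequence whose sizes $N_m$ increase rapidly, and put $a_m=N_m^{-1/k}\log N_m$. On each cell of the $m$th grid, let $g_m$ be $\pm a_mb_{\theta_m}$, rescaled to that cell. All the signs and all the $\theta_m\in\{1,2\}$ are chosen independently by tossing a fair coin. For each order less than one the Hölder norms of the $g_m$ are summable, so $f=\sum g_m$ has the stated regularity.

If the $N_m$ increase rapidly enough, the terms before $g_m$ oscillate by $o(a_m)$ on each cell of the $m$th grid, and the later terms add up to $o(a_m)$. So on that grid $\sigma^2\sim a_m^2v_{\theta_m}/N_m$, uniformly in the coin tosses.

Given the points and the other terms, the values $g_m(x_i)$ have independent random signs, and their moduli do not depend on $\theta_m$. So the data are independent of $\theta_m$. Hence, for some $\delta>0$ and all large $m$, we have $|W/\sigma^2-1|>\delta$ with total probability at least $\frac12$. If $W$ were consistent for every outcome of the tosses, this probability would tend to zero by dominated convergence. ∎

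**THEOREM 6.** *Let $k\ge2$ and $2\le p<2k/(k-2)$, the bound being infinite if $k=2$. For every estimate $W$ there is an $f\in L^p$, not a step function, for which $W$ fails to be consistent for almost all grids. For this $f$, moreover, $(J''-I)/\sigma\to0$ in probability along a set of grids of positive upper density. When $k=1$ the same occurs with a continuous $f$.*

*Proof.* Choose $\gamma$ with $k/2-1<\gamma<k/p$, or with $-\frac12<\gamma<0$ if $k=1$. With $b$ and $\theta_m$ as above, and $b$ extended by zero, put

$$f=\sum_mg_m,\qquad g_m(x)=\theta_mY_m^\gamma\,b(mY_mx),$$

where the integers $Y_m$ increase rapidly. The series converges in $L^p$, and uniformly if $k=1$. Its sum is smooth and nonconstant away from the origin.

Consider the grids with $Y_m/2\le n_j\le Y_m$ for all $j$. The tail $F_m=\sum_{l\ge m}g_l$ is supported in a fraction at most $m^{-k}$ of the corner cell. If the $Y_m$ increase rapidly enough,

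$$\|F_m\|_2\sim\theta_m\|b\|_2\,m^{-k/2}Y_m^{\gamma-k/2}.$$

The earlier terms contribute at most $C_mN^{-1/2}Y_m^{-1}$ to $\sigma$, with $C_m$ independent of $Y_m$. Since $\gamma-k/2>-1$, we can arrange that they are negligible. Then $\sigma\sim N^{-1/2}\|F_m\|_2$.

With probability at least $1-m^{-k}$ the sample misses the cube $[0,1/(mY_m)]^k$, which supports $F_m$. The data then do not depend on $\theta_m$, although $\sigma$ is asymptotically proportional to it. Averaging over these grids and arguing as in Theorem 5, we obtain the first assertion.

By the Schwarz inequality, $\int F_m\le m^{-k/2}N^{-1/2}\|F_m\|_2=o(\sigma)$. So when the cube is missed, $J''-I$ differs by $o(\sigma)$ from the error for the earlier terms, whose standard deviation is also $o(\sigma)$. This proves the second assertion. ∎

**5. Discussion.** When $k=1$, the weight $1/(n|u-v|)-1$ in (2) is the one which the Yates–Grundy formula [10] assigns to a randomly shifted grid; compare [6], [7]. In higher dimensions (2) is a different formula, with weights of both signs.

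The difference matters. For the indicator of $x^1<\alpha$, with $\alpha$ irrational, $\sigma^2$ contains the factor $\{n_1\alpha\}(1-\{n_1\alpha\})$, and averaging over shifts replaces this by $\frac16$. By Theorem 2, when $k\ge2$ the estimate $V_1$ follows the oscillating factor itself for almost all grids.

The treatment of the bias is modeled on Wiener's theorem that the Fourier coefficients of a measure without atoms tend to zero in mean square. Because $\Phi$ oscillates in every coordinate separately, only concentration of the variance near points can interfere, and such concentration defeats $V_2$ as well.

On cubic grids a single integer governs all the coordinates. On a hyperplane such as $x^1+x^2=1$ the oscillations of two factors are then locked together, and $V_1$ should not be trusted for an integrand which jumps there. We have not determined whether another estimate can dispense with (14).

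The exceptional set depends on $f$, but it is easily avoided. Fix $\epsilon>0$, and choose the $n_j$ independently and uniformly between $Y$ and $(1+\epsilon)Y$. The cells are then nearly cubes, and any set of density zero is missed with probability tending to one. For every integrand of Theorem 2 it follows that

$$\Pr\bigl(|J''-I|\le.6745\,s\bigr)$$

tends to the corresponding normal probability, one half to the accuracy of the constant.

The results are asymptotic, and we have made no numerical trials. The weights can be large, so $V_1$ may be unstable or even negative for small $N$.

**6. Conclusion.** In dimension $k\ge2$, let the integrand be in $L^{2k/(k-2)}$ and not be a step function on a grid. Then, for almost all grids, Haber's quadrature has an asymptotically normal error whose standard deviation can be estimated from the values already computed. Neither smoothness nor a second point in each cell is required.
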